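# GLOBAL LINEAR CONVERGENCE OF THE MATRIX SPLITTING METHOD FOR RANDOM INDEFINITE CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear complementarity problem over a closed convex cone in $\mathbb R^n$ when the symmetric matrix $M$ has prescribed eigenvalues in $[-1,1]$ and uniformly random eigenvectors, and the vector $q$ is an independent standard Gaussian. The cone is arbitrary, except that its statistical dimension $\delta$ is at least a fixed fraction of $n$. Products of second-order cones and the semidefinite cone have $\delta=n/2$. Let $\theta$ be the expected smallest eigenvalue of a principal submatrix of $M$ of order $\lceil\delta\rceil$. We prove that $\theta=0$ is a sharp threshold for global convergence of the matrix splitting method. If $\theta\ge\varepsilon>0$, then with probability exponentially close to one the problem has a unique solution and a global error bound whose constant depends only on $\varepsilon$. Every regular splitting then converges linearly, from every feasible point, to the global minimizer of the associated quadratic program, which may be nonconvex. For second-order cones, block successive overrelaxation has a rate independent of the dimension, the number of cones, and the condition number. If $\theta\le-\varepsilon$, then with the same probability the program is unbounded below and global convergence fails for every regular splitting.

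**Key words.** second-order cone, linear complementarity problem, matrix splitting method, error bound, nonconvex quadratic programming, average-case analysis

**AMS subject classifications.** 90C33, 90C26, 65K05, 60B20

## 1. Introduction.

For a symmetric matrix $M\in\mathbb R^{n\times n}$, a vector $q\in\mathbb R^n$, and a closed convex cone $\mathcal K$ with dual cone $\mathcal K^*$, the problem LCP$(\mathcal K,M,q)$ asks for

$$x\in\mathcal K\quad\text{with}\quad Mx+q\in\mathcal K^*\quad\text{and}\quad x^\top(Mx+q)=0. \tag{1.1}$$

Its solutions are the stationary points of

$$\min_{x\in\mathcal K}\ f_q(x):=\tfrac12x^\top Mx+q^\top x. \tag{1.2}$$

The nonnegative orthant gives the classical LCP. A product $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ of second-order cones gives the SOCLCP.

Matrix splitting methods replace (1.1) by a sequence of problems with a simpler matrix. For polyhedral constraints, Luo and Tseng [15, 16] proved linear convergence by means of a local error bound. When $M$ is indefinite, their limit is only known to be stationary, and solving (1.2) globally is NP-hard [20]. Hayashi et al. [11] extended the method to the SOCLCP. Zhang and Yang [25] proved linear convergence there for positive definite $M$ and designed an efficient block successive overrelaxation (BSOR) method.

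The paper [25] leaves two questions. First, its rate deteriorates with the condition number of $M$. Yet on dense random problems with condition number $10^6$, up to $5000$ variables, and up to $100$ cones, its triangular method needs fewer than $16$ iterations on average [25, Table 3]. What quantity governs the speed on random problems? Second, indefinite matrices are expressly left outside its scope. How much convexity does the method need?

We answer both questions in a model patterned on those experiments. Fix $\varepsilon\in(0,1)$ and assume throughout that

$$M=Q^\top\Lambda Q,\qquad \|\Lambda\|\le1,\qquad q\sim\mathcal N(0,I),\qquad \delta:=\mathbb E\|\Pi(\xi)\|^2\ge\varepsilon n. \tag{1.3}$$

Here $\Lambda$ is a fixed diagonal matrix, $Q$ is a Haar orthogonal matrix independent of $q$, $\Pi$ is the projection onto $\mathcal K$, and $\xi$ is standard Gaussian. The number $\delta$ is the *statistical dimension* [3]. It equals $n/2$ for every self-dual cone. With $M_k$ the leading principal submatrix of order $k$, put

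$$\theta_k:=\mathbb E\,\lambda_{\min}(M_k),\qquad \theta:=\theta_{\lceil\delta\rceil}. \tag{1.4}$$

We prove that the following hold with probability at least $1-e^{-cn}$ for large $n$.

- If $\theta\ge\varepsilon$, then (1.1) has exactly one solution, and it is the global minimizer of (1.2). A global error bound holds with a constant depending only on $\varepsilon$, and every regular splitting converges linearly from every point of $\mathcal K$ (Theorems 3.5, 3.9, and 3.10).
- If $\theta\le-\varepsilon$, then (1.2) is unbounded below and no regular splitting is globally convergent (Theorem 3.5).

Thus $\theta$ takes over the role of $\lambda_{\min}(M)$. For the spectrum used in [25], the ratio $\|M\|/\theta$ is below $9$ for large $n$. For a self-dual cone, the condition $\theta>0$ allows nearly half of the eigenvalues to be negative.

To our knowledge, no such global rate was known for indefinite problems up to the threshold of boundedness, even on the orthant. Generic tilts of semialgebraic problems give local quadratic growth, with no control of the constant [8]. Recent linear rates for convex conic programs are local and assume strict complementarity [7, 14], while those in [6] use restricted Hoffman constants. For constrained least squares with random design, the rates in [1, 21] are dimension-free, but with noisy data they hold only down to the statistical error. Closest in spirit is *topological trivialization* of smooth Gaussian functions on spheres [9]. Huang and Sellke [12] showed in that setting how a count of exact critical points can control approximate ones, and we borrow this strategy. Their argument uses smoothness, whereas $\Pi$ may have kinks at every scale.

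Our proof has two parts. The first shows that (1.1) has at most one solution on average, whatever the signs of the eigenvalues. Likely existence therefore forces likely uniqueness. This count is a relative of the sign-invariance arguments for the LCP [24] and of the integral geometry in [2, 17]. The second part passes from exact to approximate solutions. It rests on a dimension-free bound for the volume of a neighborhood of a Lipschitz image, which we prove by entropy.

Section 2 describes the algorithm, and section 3 contains the convergence analysis. Section 4 treats the BSOR method, section 5 estimates $\theta$ from the spectrum, and section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. The standard Gaussian density is $\phi$, and $W_t$ is a standard Brownian motion in $\mathbb R^n$. For a subspace $E$, $P_E$ is its orthogonal projector and $M_E$ is the compression of $M$ to $E$. For a map $F$, $F'$ is its Jacobian and $F_t(z):=\mathbb E F(z+\sqrt t\,\xi)$.

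The positive constant $c$ may change between occurrences. It and the constants in $O(\cdot)$ depend only on $\varepsilon$ and on the scalar parameters fixed in a given statement. They never depend on $n$, $\mathcal K$, or $\Lambda$. We always take $n$ large in terms of the same parameters. *With high probability* means with probability at least $1-e^{-cn}$.

## 2. The general matrix splitting algorithm.

A splitting $M=B+C$ is *regular* if the smallest eigenvalue $\gamma$ of the symmetric part of $B-C$ is positive. We use the inexact iteration of [15, 25].

**Algorithm 1.** *Given a regular splitting, a tolerance $0\le\zeta<\gamma/2$, and $x^0\in\mathcal K$, find for $r=0,1,\dots$ vectors $x^{r+1}\in\mathcal K$ and $h^r$ such that*

$$y^{r+1}:=Bx^{r+1}+Cx^r+q-h^r\in\mathcal K^*,\qquad \langle x^{r+1},y^{r+1}\rangle=0,\qquad \|h^r\|\le\zeta\|x^{r+1}-x^r\|.$$

By Moreau's decomposition, the complementary pairs $(x,y)\in\mathcal K\times\mathcal K^*$ correspond bijectively to the points $z=x-y$ of $\mathbb R^n$, through

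$$x=\Pi(z),\qquad y=\Pi(z)-z.$$

Whenever $z$ is given, $x$ and $y$ have this meaning. Define

$$N(z):=y-Mx.$$

This is Robinson's normal map [22] up to sign. It is $2$-Lipschitz, and the solutions of (1.1) correspond to those of $N(z)=q$.

The following estimates are standard [15, 25] and do not use convexity.

**Lemma 2.1.** *With $\Delta=x^{r+1}-x^r$ and $z^{r+1}=x^{r+1}-y^{r+1}$,*

$$f_q(x^r)-f_q(x^{r+1})\ge(\gamma/2-\zeta)\|\Delta\|^2,\qquad \|N(z^{r+1})-q\|\le(\|C\|+\zeta)\|\Delta\|. \tag{2.1}$$

*Every accumulation point of $\{x^r\}$ solves* (1.1).

*Proof.* Expansion gives

$$f_q(x^{r+1})-f_q(x^r)=\langle\Delta,y^{r+1}+h^r\rangle-\tfrac12\Delta^\top(B-C)\Delta,$$

and $\langle\Delta,y^{r+1}\rangle=-\langle x^r,y^{r+1}\rangle\le0$. Also $N(z^{r+1})-q=-C\Delta-h^r$. If there is an accumulation point, the values $f_q(x^r)$ converge. Then $\Delta\to0$, and we can pass to the limit in Algorithm 1. ∎

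## 3. Convergence analysis.

### 3.1. Preliminary properties.

We use the area formula for Lipschitz maps, Gaussian concentration, the Gaussian Poincaré inequality, and the following three facts.

**(F1)** [18, Chapter 5] If $g$ is $l$-Lipschitz on $SO(n)$ in the Frobenius norm and $Q$ is Haar distributed, then $\mathbb P(|g(Q)-\mathbb Eg(Q)|\ge s)\le2e^{-cns^2/l^2}$ with an absolute constant $c$. In (1.3) we may take $Q\in SO(n)$. The map $Q\mapsto M$ is $2$-Lipschitz in this norm.

**(F2)** [23] A probability measure with relative entropy $H$ with respect to $\mathcal N(w,tI)$ can be coupled with that Gaussian at mean squared distance at most $2tH$.

**(F3)** [4] For Lipschitz $u:\mathbb R^n\to\mathbb R^n$, the variable $\langle\xi,u(\xi)\rangle-\operatorname{tr}u'(\xi)$ has mean zero and variance $\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big((u')^2\big)$.

The projection $\Pi$ is the $1$-Lipschitz gradient of a convex function. Hence $V(z):=\Pi'(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq V\preceq I$. Put

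$$A(V):=I-V+MV,\qquad\text{so that}\qquad N'(z)=-A(V(z)).$$

To any symmetric $0\preceq V\preceq I$ we attach a random subspace $E$. Choose measurably an orthonormal eigenbasis $u_i$ of $V$, with eigenvalues $w_i$. Keep each $u_i$ independently with probability $w_i$, and let $E$ be the span of the vectors kept. Write $\mathbb E_E$ for this average and set $p_k(V):=\mathbb P(\dim E=k)$. Since $A(V)u_i=(1-w_i)u_i+w_iMu_i$, multilinearity gives

$$\det A(V)=\mathbb E_E\det M_E,\qquad \det(I-V+sV)=\sum_{k=0}^n p_k(V)s^k. \tag{3.1}$$

Inside an integral over $z$, the subspace $E$ is drawn from $V(z)$. For a polyhedral cone it is the span of the active face. In general, $\Pi(ax-by)=ax$ for $a,b\ge0$, so $V(z)x=x$ and $V(z)y=0$. Thus $x\in E$ and $y\perp E$, and therefore

$$x=P_Ez,\qquad N(z)=-A(P_E)z. \tag{3.2}$$

Let $v_k:=\mathbb E\,p_k(V(\xi))$. These numbers are the conic intrinsic volumes, and the next lemma is a form of the conic Steiner formula [17].

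**Lemma 3.1.** (i) *For $s>0$, let $T_s(z):=z+(s-1)\Pi(z)$. For every Borel set $\mathcal A$,*

$$\int_{T_s\mathcal A}p_k(V(z))\,dz=s^k\int_{\mathcal A}p_k(V(z))\,dz.$$

(ii) *Let $\Xi(z,E,M)\ge0$ be Borel and unchanged when one orthogonal transformation is applied to all three arguments. Then*

$$\mathbb E\int\mathbb E_E\,\Xi(z,E,M)\,dz=\sum_kv_k\,\mathbb E\int\Xi(z,\mathbb R^k\times\{0\},M)\,dz.$$

(iii) *For fixed $a>0$, $\sum_{|k-\delta|>an}v_k\le e^{-cn}$.*

*Proof.* The map $T_s$ is bi-Lipschitz with inverse $T_{1/s}$, and $\Pi\circ T_s=s\Pi$. Hence $V(T_sz)T_s'(z)=sV(z)$ almost everywhere, where $T_s'=I-V+sV$. It follows that, for all real $a$,

$$\det\big(I-V(T_sz)+aV(T_sz)\big)\det T_s'(z)=\det\big(I-V(z)+asV(z)\big).$$

Comparing coefficients and changing variables proves (i).

Let $\nu_k$ be the image of $p_k(V(z))\,dz$ under $z\mapsto(\|x\|,\|y\|)$. It is locally finite. By (i) and the invariance of $V$ under dilations, scaling the two coordinates by $a,b>0$ multiplies $\nu_k$ by $a^kb^{n-k}$. This determines $\nu_k$ up to a factor. Indeed, for $0<k<n$ the axes have no mass, and uniqueness of Haar measure gives a density proportional to $r_1^{k-1}r_2^{n-k-1}$. For $k=0$ or $n$, the measure is carried by the corresponding axis and the same argument applies.

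So $\nu_k$ is a multiple of the measure obtained from the cone $\mathbb R^k\times\{0\}$. Integration against $\phi$ shows that the multiple is $v_k$. The average of $\Xi$ over $M$ depends only on $\dim E$, $\|P_Ez\|$, and $\|z-P_Ez\|$. Thus (3.2) gives (ii).

For Gaussian $z$, the same description shows that, given $\dim E=k$, the norm $\|\Pi(z)\|$ has the $\chi_k$ distribution. By Gaussian concentration, with high probability it is within $a\sqrt n/4$ of both $\sqrt{\dim E}$ and $\sqrt\delta$. This gives (iii). ∎

We next locate the copositivity constant

$$\mu(M):=\min\{u^\top Mu:\ u\in\mathcal K,\ \|u\|=1\}.$$

For a Gaussian symmetric matrix and the orthant, its limit is known from [19].

**Lemma 3.2.** *With the term $k=0$ counted as $v_0$,*

$$\sum_kv_k\,\mathbb P\big(|\lambda_{\min}(M_k)-\theta|>\varepsilon/2\big)\le e^{-cn},\qquad \mathbb P\big(|\mu(M)-\theta|>\varepsilon/2\big)\le e^{-cn}. \tag{3.3}$$

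*Proof.* Let $1\le k\le l$ and $\lambda=\lambda_{\min}(M_l)$. Choose a unit vector $u$ uniformly in the eigenspace of $\lambda$. It is uniform on the sphere of $\mathbb R^l$. Write $u=u_1+u_2$, where $u_1$ contains the first $k$ coordinates, and put $g=\lambda_{\min}(M_k)-\lambda\in[0,2]$. Then

$$g\|u_1\|^2\le u_1^\top(M_l-\lambda I)u_1=u_2^\top(M_l-\lambda I)u_2\le2\|u_2\|^2.$$

Hence $g\le4\|u_2\|^2$, and $0\le\theta_k-\theta_l\le4(l-k)/l$. The first estimate now follows from $\delta\ge\varepsilon n$, Lemma 3.1(iii), and (F1).

For the second, suppose first that $\mathcal K$ is polyhedral and $\Lambda$ has distinct entries. A minimizer $u$ for $\mu(M)$ lies in the relative interior of a face $\mathcal F$, with span $E$ of dimension $k\ge1$. It is a local minimizer of the Rayleigh quotient of $M_E$. So it is an eigenvector for $\lambda=\lambda_{\min}(M_E)=\mu(M)$. Moreover,

$$w:=Mu-\lambda u\in\mathcal F^*:=\mathcal K^*\cap E^\perp.$$

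Now fix $\mathcal F$, let $u$ be a bottom unit eigenvector of $M_E$ with random sign, and define $\lambda$ and $w$ accordingly. Almost surely $\lambda$ is simple, and $w\ne0$ if $k<n$. Conjugating $M$ by $O(E)\times O(E^\perp)$ preserves $\lambda$ and rotates $u$ and $w$ independently. For a Borel set $\mathcal I$, therefore,

$$\mathbb P(u\in\mathcal F,\ w\in\mathcal F^*,\ \lambda\in\mathcal I)=\mathbb P(\xi\in\mathcal F-\mathcal F^*)\,\mathbb P(\lambda_{\min}(M_k)\in\mathcal I).$$

The cones $\mathcal F-\mathcal F^*$ tile $\mathbb R^n$, and $V=P_E$ in the interior of each. Summing over faces and the two signs yields

$$\mathbb P(\mu(M)\in\mathcal I)\le2\sum_{k\ge1}v_k\,\mathbb P(\lambda_{\min}(M_k)\in\mathcal I).$$

This proves the estimate in the polyhedral case.

In general, approximate $\Lambda$ by matrices with distinct entries, and $\mathcal K$ by increasing polyhedral subcones with dense union. The quantities $\delta$, $\theta_k$, and $\mu(M)$ converge, and the estimates are uniform. Fatou's lemma completes the proof. ∎

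Since $\langle N(z),x\rangle=-x^\top Mx$, we have the a priori bounds

$$\mu(M)\ge\varepsilon/2\quad\Longrightarrow\quad\|x\|\le\frac2\varepsilon\|N(z)\|,\qquad\|z\|\le\frac5\varepsilon\|N(z)\|. \tag{3.4}$$

We set $R:=10/\varepsilon$.

### 3.2. Convergence.

**Lemma 3.3.** *For every real $\sigma$,*

$$\mathbb E\int\mathbb E_E\,|\det(M_E-\sigma I)|\ \phi(N(z)+\sigma x)\,dz\le1. \tag{3.5}$$

*In particular, the expected number of solutions of* (1.1) *is at most one.*

*Proof.* By (3.2), the integrand is $|\det G|\,\phi(Gz)$ with $G=A(P_E)-\sigma P_E$. For fixed $E$ and $M$, its integral is $1$ or $0$. Apply Lemma 3.1(ii). By the area formula, the expected number of solutions is $\mathbb E\int|\det N'|\,\phi(N)\,dz$. By (3.1), this is at most the left side of (3.5) with $\sigma=0$. ∎

We apply this count to $M-\sigma I$ to obtain quadratic growth for $M$. For $\sigma\in(0,1)$, let $\mathcal G=\mathcal G(M)$ be the closed set of all $z$ such that

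$$\langle y,u-x\rangle+\tfrac12(u-x)^\top M(u-x)\ge\tfrac\sigma2\|u-x\|^2\quad\text{for all }u\in\mathcal K. \tag{3.6}$$

The left side equals $f_{N(z)}(u)-f_{N(z)}(x)$. Let

$$\mathcal B:=R\sqrt n\,\mathbb B\setminus\mathcal G.$$

For later use, we measure $\mathcal B$ with a regularized determinant:

$$\det\nolimits_\sigma G:=\det(G^\top G+\sigma^2I)^{1/2},\qquad J(V):=\det\nolimits_\sigma A(V).$$

Here $J(V)$ is the norm of the exterior product of the vectors

$$(A(V)u_i,\sigma u_i)=(1-w_i)(u_i,\sigma u_i)+w_i(Mu_i,\sigma u_i)\in\mathbb R^{2n}. \tag{3.7}$$

Multilinearity and the triangle inequality give

$$|\det A(V)|\le J(V)\le\mathbb E_EJ(P_E),\qquad \sigma^n\le J(V)\le3^n. \tag{3.8}$$

**Lemma 3.4.** *If $\theta\ge\varepsilon$, there are $\sigma\in(0,\varepsilon/4]$ and $c_1>0$, depending only on $\varepsilon$, such that*

$$\mathbb E\int_{\mathcal B}\mathbb E_EJ(P_E)\,\phi(N(z))\,dz\le e^{-c_1n}. \tag{3.9}$$

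*Proof.* Let $c_0$ be an exponent valid in (3.3), and let $\sigma\le\varepsilon/4$. Write $\tilde N(z)=N(z)+\sigma x$, which is the map $N$ for the matrix $M-\sigma I$.

Suppose that $\mu(M)>\sigma$. For every $\tilde q$, the function $\frac12u^\top(M-\sigma I)u+\tilde q^\top u$ then has a global minimizer on $\mathcal K$. The corresponding $z$ lies in $\mathcal G$ and satisfies $\tilde N(z)=\tilde q$. Thus $\tilde N(\mathcal G)=\mathbb R^n$, and the area formula gives $\int_{\mathcal G}|\det\tilde N'|\,\phi(\tilde N)\,dz\ge1$. Using (3.1) and subtracting from (3.5), we obtain

$$\mathbb E\int_{\mathbb R^n\setminus\mathcal G}\mathbb E_E|\det(M_E-\sigma I)|\,\phi(\tilde N(z))\,dz\le\mathbb P(\mu(M)\le\sigma)\le e^{-c_0n}. \tag{3.10}$$

Split the left side of (3.9) according to whether $M_E\succeq\frac\varepsilon2I$. If this holds, then $\|A(P_E)^{-1}\|\le5/\varepsilon$ as in (3.4). Hence

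$$J(P_E)\le(1+5\sigma/\varepsilon)^n\det M_E\le\Big(\frac{1+5\sigma/\varepsilon}{1-2\sigma/\varepsilon}\Big)^n\det(M_E-\sigma I).$$

On $R\sqrt n\,\mathbb B$ we also have $\phi(N(z))\le e^{3\sigma R^2n}\phi(\tilde N(z))$. By (3.10), this part is at most $e^{O(\sigma)n-c_0n}$, with an implied constant depending only on $\varepsilon$.

In the other part, insert the factor $e^{\sigma^2(R^2n-\|z\|^2)/2}\ge1$ and extend the integral to $\mathbb R^n$. For fixed $E$ and $M$,

$$\int J(P_E)\,\phi(A(P_E)z)\,e^{-\sigma^2\|z\|^2/2}\,dz=1.$$

Lemma 3.1(ii) and (3.3) therefore bound this part by $e^{\sigma^2R^2n/2-c_0n}$. A sufficiently small $\sigma$ gives (3.9) with $c_1=c_0/2$. ∎

From now on, $\sigma$ and $c_1$ have these values.

**Theorem 3.5.** *Assume* (1.3).

(i) *If $\theta\ge\varepsilon$, then with high probability* (1.1) *has a unique solution $x^*$, and*

$$f_q(u)-f_q(x^*)\ge\tfrac\sigma2\|u-x^*\|^2\quad\text{for all }u\in\mathcal K. \tag{3.11}$$

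*On the same event, for every regular splitting and every $x^0\in\mathcal K$, each step of Algorithm 1 has a solution and the iterates converge to $x^*$.*

(ii) *If $\theta\le-\varepsilon$, then with high probability $f_q$ is unbounded below on $\mathcal K$. Moreover, there is an $x^0\in\mathcal K$ from which every infinite run of Algorithm 1, with any regular splitting, satisfies $\|x^r\|\to\infty$.*

*Proof.* (i) With high probability, $\mu(M)\ge\varepsilon/2$ and $\|q\|\le2\sqrt n$. Then $f_q$ is coercive on $\mathcal K$, so $N(z)=q$ has a solution. By (3.4), all solutions lie in $R\sqrt n\,\mathbb B$. By the area formula, (3.8), and (3.9), the probability that some solution lies in $\mathcal B$ is at most $e^{-c_1n}$. Otherwise every solution satisfies (3.11), and so there is only one.

For a regular splitting and $0\ne u\in\mathcal K$,

$$2u^\top Bu=u^\top Mu+u^\top(B-C)u>0.$$

Each subproblem is thus a coercive variational inequality and is solvable [5, Chapter 2]. The iterates are bounded, and Lemma 2.1 gives convergence.

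(ii) With high probability $\mu(M)<0$, so $f_q$ is unbounded below. By Lemma 3.3, there are almost surely finitely many solutions. Choose $x^0$ with a smaller objective value than all of them. By Lemma 2.1, a run from $x^0$ has no accumulation point. ∎

### 3.3. Linear convergence.

For a convex problem, (3.11) would imply an error bound. For a nonconvex problem, it leaves room for nearly stationary points at which the algorithm stalls. We must show that few vectors $q$ lie *near* the image of a ball contained in $\mathcal B$.

The area formula bounds only the image itself. The next lemma bounds a neighborhood of the image, using the Jacobian of a smoothed map. The idea of finding a scale at which the heat flow is nearly affine comes from quantitative differentiation; see [13].

**Lemma 3.6.** *Let $\sigma,\beta\in(0,1)$ and $b\in(0,\frac14]$. There is $\kappa_0\in(0,1)$, depending only on these numbers, with the following property. For every $2$-Lipschitz $F:\mathbb R^n\to\mathbb R^n$, every compact $\mathcal A$, and every $\rho>0$, there is $t\in(0,b\rho^2/n]$ such that*

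$$\operatorname{vol}\big(F(\mathcal A)+\kappa_0\rho\mathbb B\big)\le e^{\beta n}\int_{\mathcal A+\rho\mathbb B}\det\nolimits_\sigma F_t'(z)\,dz. \tag{3.12}$$

*Proof.* Rescale so that $\rho=\sqrt n$. Put $t_i=\alpha^ib$ for $0\le i\le p$ and $\kappa_0=\sqrt{t_p}$, where $\alpha\in(0,1)$ and $p$ are chosen below. Let $\mathcal S$ be the set on the left of (3.12), let $\mathcal A^+=\mathcal A+\sqrt n\,\mathbb B$, and let $I(t)$ be the integral on the right. Since $I(t)\ge\sigma^n\operatorname{vol}\mathcal A^+$, we may assume that $\operatorname{vol}\mathcal S>\sigma^n\operatorname{vol}\mathcal A^+$.

Let $Y$ be uniform on $\mathcal S$. Choose a Borel function $Z=Z(Y)\in\mathcal A$ with $\|Y-F(Z)\|\le\kappa_0\sqrt n$. Put $Z_t=Z+W_t$, with $W$ independent of $Y$. We write $\operatorname{Ent}$ for differential entropy and set $H(t)=\operatorname{Ent}(Z_t)$. The function $H$ is nondecreasing, and the chain rule gives

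$$\log\operatorname{vol}\mathcal S=H(t)+\operatorname{Ent}(Y\mid Z_t)-\tfrac n2\log(2\pi et). \tag{3.13}$$

*Step 1: entropy bounds.* For any positive integrable $g$, Gibbs' inequality states that

$$H(t)+\mathbb E\log g(Z_t)\le\log\int g.$$

The function $g_t(z)=\mathbb P(z+\sqrt t\,\xi\in\mathcal A^+)$ has integral $\operatorname{vol}\mathcal A^+$. The set $\mathcal A^+$ contains $Z+\sqrt n\,\mathbb B$. By the symmetry of this ball, $g_t(Z_t)\ge\frac12e^{-\|W_t\|^2/(2t)}$ for $t\le\frac14$. Thus $H(t_0)\le\log\operatorname{vol}\mathcal A^++2n$.

At $t=t_p$ we have $\mathbb E\|Y-F(Z_t)\|^2\le9tn$. Hence (3.13) gives $\log\operatorname{vol}\mathcal S\le H(t_p)+n\log3$. The increments $H_i:=H(t_i)-H(t_{i+1})\ge0$ therefore satisfy

$$\sum_{i<p}H_i\le C_0n,\qquad C_0:=2+\log(3/\sigma). \tag{3.14}$$

Next take $g=\mathbf 1_{\mathcal A^+}\det_\sigma F'_t+\sigma^ng_t$. Its integral is at most $2I(t)$, and

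$$\log g(Z_t)\ge\log\det\nolimits_\sigma F_t'(Z_t)-\mathbf 1_{\{\|W_t\|>\sqrt n\}}\Big(n\log\frac3\sigma+\log2+\frac{\|W_t\|^2}{2t}\Big).$$

For $t\le\frac14$, the indicated event has probability at most $e^{-n/2}$. For large $n$ this yields

$$H(t)+\mathbb E\log\det\nolimits_\sigma F_t'(Z_t)\le\log I(t)+2. \tag{3.15}$$

*Step 2: a nearly affine scale.* Fix $i<p$, and write $t=t_i$ and $s=t_{i+1}$. By the chain rule, the law of $Z_s$ given $Z_t$ has mean relative entropy $H_i$ with respect to $\mathcal N(Z_t,(t-s)I)$. By (F2), there is a vector $\tilde Z$ that has this Gaussian law given $Z_t$ and satisfies $\mathbb E\|\tilde Z-Z_s\|^2\le2tH_i$.

Set $G=F_t'(Z_t)$ and

$$e_i:=Y-F_t(Z_t)-G(\tilde Z-Z_t).$$

This is the sum of the three vectors

$$Y-F_s(Z_s),\qquad F_s(Z_s)-F_s(\tilde Z),\qquad F_s(\tilde Z)-F_t(Z_t)-G(\tilde Z-Z_t).$$

By the Lipschitz bound, the first two have mean squared norms at most $25sn$ and $8tH_i$.

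Given $Z_t$, the third vector has mean zero, and $F_s'(\tilde Z)$ has mean $G$. By the Poincaré inequality, the mean squared norm of the third vector is at most

$$t\,\mathbb E\|F_s'(\tilde Z)-G\|_F^2=t\big(\mathbb E\|F_s'(\tilde Z)\|_F^2-a_i\big),\qquad a_i:=\mathbb E\|F'_{t_i}(Z_{t_i})\|_F^2\in[0,4n].$$

For a unit vector $u$,

$$\partial_uF_s'(z)=s^{-1/2}\,\mathbb E\big[F'(z+\sqrt s\,\xi)u\,\xi^\top\big].$$

By Bessel's inequality, this has Frobenius norm at most $2/\sqrt s$. So $\|F_s'\|_F^2$ is $8\sqrt{n/s}$-Lipschitz, and $\mathbb E\|F_s'(\tilde Z)\|_F^2\le a_{i+1}+8\sqrt{2nH_i/\alpha}$. Altogether,

$$\frac{\mathbb E\|e_i\|^2}{3t_i}\le25\alpha n+8H_i+a_{i+1}-a_i+8\sqrt{2nH_i/\alpha}.$$

By (3.14) and the Cauchy–Schwarz inequality, the average of the right side over $i<p$ is at most

$$n\Big(25\alpha+\frac{8C_0+4}p+8\sqrt{\frac{2C_0}{\alpha p}}\Big).$$

Choose first $\alpha$ small and then $p$ large, in terms of $\sigma$ and $\beta$. Then some $i$ satisfies $\mathbb E\|e_i\|^2\le(\beta\sigma/4)^2t_in$.

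*Step 3: the volume bound.* For this $i$, let $\Gamma=GG^\top+\sigma^2I$. Since $\|\Gamma^{-1/2}G\|\le1$ and $\|\Gamma^{-1/2}\|\le1/\sigma$,

$$\mathbb E\|\Gamma^{-1/2}(Y-F_t(Z_t))\|^2\le(1+\beta/4)^2tn\le(1+\beta)tn.$$

Comparing the conditional law of $Y$ with $\mathcal N(F_t(Z_t),t\Gamma)$ gives

$$\operatorname{Ent}(Y\mid Z_t)\le\tfrac n2\log(2\pi et)+\mathbb E\log\det\nolimits_\sigma G+\beta n/2.$$

With (3.13) and (3.15), this proves (3.12). ∎

The next lemma removes the smoothing. Note that $V_t=(\Pi_t)'$ also lies between $0$ and $I$.

**Lemma 3.7.** *Let $\ell\ge2$ and $\beta>0$. There is $b\in(0,\frac14]$, depending only on $\ell$ and $\beta$, with the following property. Suppose that $d_0,\dots,d_n>0$ satisfy $1/\ell\le d_{k+1}/d_k\le\ell$, and put $d(V)=\sum_kd_kp_k(V)$. For every compact $\mathcal A$, every $\rho>0$, and every $t\in(0,b\rho^2/n]$,*

$$\int_{\mathcal A}d(V_t(z))\,dz\le e^{\beta n}\int_{\mathcal A+\rho\mathbb B}d(V(z))\,dz. \tag{3.16}$$

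*Proof.* Choose $a\in(0,1)$ with $\ell^{8a}\le e^{\beta/2}$. Put $b=(a/(3\ell^2))^2$ and $r=\rho/(3\ell\sqrt n)$, so that $\ell\sqrt t\le ar$. Define

$$\chi(w):=\mathbb E\operatorname{tr}V(w+r\xi)=\mathbb E\langle\xi,u(\xi)\rangle,\qquad u(\xi):=\frac{\Pi(w+r\xi)-\Pi(w)}r.$$

The function $\chi$ is $(\sqrt n/r)$-Lipschitz. The Poincaré inequality gives $\operatorname{Var}\langle\xi,u\rangle\le4n$, and then (F3) gives $\operatorname{Var}\operatorname{tr}V(w+r\xi)\le12n$. So if $E$ is drawn from $V(w+r\xi)$, then $\dim E$ has mean $\chi(w)$ and variance at most $13n$.

We also need continuity of $\chi$ along the curves $s\mapsto T_sz$. Put $g=\Pi(w+r\xi)-\Pi(w)$. Then $T_{1+a'}(w+r\xi)=T_{1+a'}w+r\xi+a'g$. Since $\Pi\circ T_s=s\Pi$ and $\Pi$ is nonexpansive,

$$\|\Pi(T_{1+a'}w+r\xi)-\Pi(T_{1+a'}w)-g\|\le2a'r\|\xi\|\qquad(a'\ge0).$$

Hence $|\chi(T_{1+a'}w)-\chi(w)|\le2a'n$.

Take a finite grid in $[1/\ell,\ell]$ that contains both endpoints and has consecutive ratios at most $1+a$. Fix $k$. Assign a grid value $s$ to each $z\in\mathcal A$ as follows.

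- If $|\chi(T_sz)-k|\le2an$ for some grid value $s$, take the smallest such value.
- Otherwise the numbers $\chi(T_sz)-k$ have the same sign for all grid values. Take $s=1/\ell$ if they are positive, and $s=\ell$ if they are negative.

Consecutive ratios of the sequence $s^{-j}d_j$ lie in $[\ell^{-2},\ell^2]$. This sequence is nondecreasing for $s=1/\ell$ and nonincreasing for $s=\ell$. So in every case, each $j$ with $|j-\chi(T_sz)|\le2an$ belongs to

$$\mathcal I_s:=\{j:\ s^{-k}d_k\le\ell^{8an}s^{-j}d_j\}.$$

Let $\mathcal A_s$ be the set of points assigned to $s$. The map $\tilde T_s(z)=z+(s-1)\Pi_t(z)$ is strongly monotone, hence injective. By (3.1),

$$s^k\int_{\mathcal A_s}p_k(V_t)\,dz\le\int_{\mathcal A_s}\det\tilde T_s'\,dz=\operatorname{vol}(\tilde T_s\mathcal A_s). \tag{3.17}$$

Let $w=\tilde T_sz$ with $z\in\mathcal A_s$. Then $\|w-T_sz\|\le ar\sqrt n$, so $|\chi(w)-\chi(T_sz)|\le an$. By Chebyshev's inequality, with probability at least $\frac12$ we have $\|\xi\|\le2\sqrt n$ and the subspace drawn from $V(w+r\xi)$ has dimension in $\mathcal I_s$. Since $T_s^{-1}$ is $\ell$-Lipschitz, the point $w+r\xi$ then lies in $T_s(\mathcal A+\rho\mathbb B)$. Integrating over $w$ and using Lemma 3.1(i), we find

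$$\tfrac12\operatorname{vol}(\tilde T_s\mathcal A_s)\le\sum_{j\in\mathcal I_s}\int_{T_s(\mathcal A+\rho\mathbb B)}p_j(V)\,dz=\sum_{j\in\mathcal I_s}s^j\int_{\mathcal A+\rho\mathbb B}p_j(V)\,dz.$$

Together with (3.17), this gives

$$d_k\int_{\mathcal A_s}p_k(V_t)\,dz\le2\ell^{8an}\int_{\mathcal A+\rho\mathbb B}d(V)\,dz.$$

Sum over the grid and over $k$. ∎

We use Lemma 3.7 with

$$d_k:=\exp\big(\mathbb E\log J(P_E)\big),\quad E\text{ fixed of dimension }k,\qquad \ell:=2/\sigma.$$

Enlarging $E$ by one dimension changes one of the vectors (3.7). Its distance from the span of the others stays in $[\sigma,2]$, so the hypothesis on the ratios holds.

It remains to compare $J$ with $d$ at all scales at once. Call $V$ *heavy* if $J(V)>e^{3\beta n}d(V)$. Let $X_1$ be uniform on $\Omega:=(R+2)\sqrt n\,\mathbb B$, and put $X_t=X_1+W_{1-t}$ for $0\le t\le1$, where $X_1$, $W$, and $M$ are independent. Define

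$$\pi(M):=\mathbb P\big(V_t(X_t)\text{ is heavy for some }t\in(0,1]\ \big|\ M\big).$$

**Lemma 3.8.** *Fix $\beta>0$. For each fixed subspace $E$ of dimension $k$, $\mathbb P\big(J(P_E)<e^{-\beta n}d_k\big)\le e^{-cn^2}$. Moreover, $\mathbb E\,\pi(M)\le e^{-cn^2}$.*

*Proof.* The gradient of $\log\det_\sigma G$ is $G(G^\top G+\sigma^2I)^{-1}$, whose Frobenius norm is at most $\sqrt n/(2\sigma)$. Thus $\log J(V)$ is $(\sqrt n/\sigma)$-Lipschitz in each of $Q$ and $V$. By (F1), for fixed $V$ it deviates from its mean by more than $\beta n/2$ with probability at most $e^{-cn^2}$.

This proves the first claim. With (3.8), it also gives $\mathbb EJ(P_E)\le e^{\beta n}d_k$, and hence $\mathbb EJ(V)\le e^{\beta n}d(V)$. Jensen's inequality and the same concentration bound now yield

$$\mathbb P\big(J(V)>e^{2\beta n}d(V)\big)\le e^{-cn^2}\quad\text{for each fixed }V. \tag{3.18}$$

The function $d(V)$ is affine in each eigenvalue of $V$, with logarithmic derivative at most $\ell$ in absolute value. By the Hoffman–Wielandt inequality, $\log(J/d)$ is therefore $(3\sqrt n/\sigma)$-Lipschitz in $V$.

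As $t$ decreases, $V_t(X_t)$ is a continuous martingale with Frobenius norm at most $\sqrt n$. Put $a=\beta\sigma/3$. Record the initial value, and record a new value whenever the martingale has moved by $a\sqrt n$ from the last one. By orthogonality of increments, the expected number of recorded values is at most $1+a^{-2}$. These values are independent of $M$. If some $V_t(X_t)$ is heavy, then some recorded value satisfies $J>e^{2\beta n}d$. A union bound with (3.18) proves the second claim. ∎

**Theorem 3.9.** *Assume* (1.3) *and $\theta\ge\varepsilon$. There is $\kappa\in(0,1)$, depending only on $\varepsilon$, such that with high probability the solution $x^*$ satisfies*

$$\kappa\|\Pi(z)-x^*\|\le\|N(z)-q\|\quad\text{for all }z\in\mathbb R^n. \tag{3.19}$$

*Consequently, on the same event,*

$$\|u-x^*\|\le(1+2/\kappa)\,\|u-\Pi(u-Mu-q)\|\quad\text{for all }u\in\mathbb R^n. \tag{3.20}$$

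*Proof.* Put $\beta=\min\{c_1/16,\frac12\}$. Take $b$ from Lemma 3.7 and then $\kappa_0$ from Lemma 3.6. Set

$$\tau=\min\Big\{\frac\sigma{24},\frac\beta{20R}\Big\},\qquad\kappa=\frac{\kappa_0\tau}2.$$

*Step 1: sorting failures by scale.* Fix $M$ with $\mu(M)\ge\varepsilon/2$. Let $\mathcal Q$ be the set of $q\in N(\mathcal G)$ with $|\|q\|^2-n|\le\beta n$. For $q\in\mathcal Q$, the function $f_q$ has a unique minimizer $x^*(q)$ on $\mathcal K$, and (3.11) holds. For $j\in\mathbb Z$, consider the pairs $(z',q)$ with $q\in\mathcal Q$ and

$$2^j\le\|\Pi(z')-x^*(q)\|\le2^{j+1},\qquad\|N(z')-q\|\le\kappa_0\tau2^j. \tag{3.21}$$

They form a compact set, by (3.4) and the closedness of $\mathcal G$. Let $\mathcal A_j$ and $\mathcal S_j$ be its two projections. If (3.19) fails for some $q\in\mathcal Q$, then $q\in\bigcup_j\mathcal S_j$.

When $\mathcal A_j$ is nonempty, (3.4) gives $2^j\le\frac2\varepsilon(2\|q\|+\tau2^j)$. Hence $2^j\le8\|q\|/\varepsilon\le R\sqrt n$. We consider only these $j$, and put

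$$\mathcal A_j'=\mathcal A_j+\tau2^j\mathbb B,\qquad \mathcal A_j''=\mathcal A_j+2\tau2^j\mathbb B.$$

Let $z\in\mathcal A_j''$, and choose $(z',q)$ as in (3.21) with $\|z-z'\|\le2\tau2^j$. Then $\|N(z)-q\|\le5\tau2^j$. By the choice of $\tau$ and (3.4),

$$\|N(z)\|^2\le(1+2\beta)n,\qquad\|z\|\le R\sqrt n. \tag{3.22}$$

If $u$ minimizes $f_{N(z)}$ on $\mathcal K$, then (3.11) gives

$$\tfrac\sigma2\|u-x^*(q)\|^2\le f_q(u)-f_q(x^*(q))\le\|N(z)-q\|\,\|u-x^*(q)\|.$$

Thus $\|u-x^*(q)\|\le10\tau2^j/\sigma$, and

$$2^{j-1}\le\operatorname{dist}\Big(\Pi(z),\ \operatorname*{argmin}_{\mathcal K}f_{N(z)}\Big)\le2^{j+2}.$$

This distance depends only on $z$ and $M$, and it vanishes on $\mathcal G$. Therefore **each $\mathcal A_j''$ lies in $\mathcal B$, and no point lies in more than four of these sets.**

*Step 2: the measure of the failures.* Apply Lemma 3.6 to $N$ and $\mathcal A_j$ with $\rho=\tau2^j$, and let $t_j$ be the resulting scale. Note that $\det_\sigma N_t'=J(V_t)$. Let $\mathcal U_j$ be the set of $z\in\mathcal A_j'$ for which $V_{t_j}(z)$ is heavy. By (3.8) and Lemma 3.7,

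$$\operatorname{vol}\mathcal S_j\le e^{\beta n}\int_{\mathcal A_j'}J(V_{t_j})\,dz\le e^{5\beta n}\int_{\mathcal A_j''}d(V)\,dz+e^{\beta n}3^n\operatorname{vol}\mathcal U_j. \tag{3.23}$$

We have $t_j\le(\tau2^j)^2/(4n)\le1$. So the density of $X_{t_j}$ is at least $1/(2\operatorname{vol}\Omega)$ on $R\sqrt n\,\mathbb B$. Also, given $X_{t_j}$, the inequality $\|X_0-X_{t_j}\|\le\tau2^j$ holds with probability at least $\frac12$. Hence

$$\operatorname{vol}\mathcal U_j\le4\operatorname{vol}\Omega\cdot\mathbb P\big(X_0\in\mathcal A_j'',\ V_{t_j}(X_{t_j})\text{ is heavy}\ \big|\ M\big).$$

The bound on the overlap gives $\sum_j\operatorname{vol}\mathcal U_j\le16\,\pi(M)\operatorname{vol}\Omega$, where $\operatorname{vol}\Omega=e^{O(n)}$.

Let $\phi_0=(2\pi e)^{-n/2}$. Then $\phi\le\phi_0e^{\beta n/2}$ on $\mathcal Q$. By (3.22), $\phi(N(z))\ge\phi_0e^{-\beta n}$ on $\mathcal A_j''$. Summing (3.23) over $j$, we obtain

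$$\int_{\bigcup_j\mathcal S_j}\phi(q)\,dq\le4e^{7\beta n}\int_{\mathcal B}d(V(z))\,\phi(N(z))\,dz+e^{O(n)}\pi(M). \tag{3.24}$$

*Step 3: averaging over $M$.* Since $d(V)=\mathbb E_Ed_{\dim E}$, Lemmas 3.8 and 3.4 give

$$\mathbb E\int_{\mathcal B}d(V)\,\phi(N)\,dz\le e^{\beta n}e^{-c_1n}+e^{O(n)-cn^2}.$$

By Lemma 3.8 again, the right side of (3.24) has expectation at most $4e^{-c_1n/2}+e^{O(n)-cn^2}$. By Lemma 3.2, Theorem 3.5, and Gaussian concentration, $\mu(M)\ge\varepsilon/2$ and $q\in\mathcal Q$ with high probability. This proves (3.19).

Finally, put $z=u-Mu-q$ and $e=u-\Pi(z)$. Then $N(z)-q=(M-I)e$, so (3.19) implies (3.20). ∎

Inequality (3.20) is the error bound that [25, (3.12)] obtains from positive definiteness. With it in hand, the Luo–Tseng argument gives the rate.

**Theorem 3.10.** *Assume* (1.3) *and $\theta\ge\varepsilon$. With high probability, the following holds simultaneously for all regular splittings, all $0\le\zeta<\gamma/2$, all $x^0\in\mathcal K$, and all runs of Algorithm 1. For every $r\ge0$,*

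$$\frac\sigma2\|x^r-x^*\|^2\le f_q(x^r)-f_q(x^*)\le\Big(\frac\Theta{1+\Theta}\Big)^r\big(f_q(x^0)-f_q(x^*)\big),\qquad\Theta:=\frac{2(\|C\|+\zeta)^2}{\kappa^2(\gamma/2-\zeta)}.$$

*The constants $\sigma$ and $\kappa$ depend only on $\varepsilon$.*

*Proof.* The first inequality is (3.11). For the second, let $z=z^{r+1}$ and $e=q-N(z)=Mx+q-y$. Since $\langle y,x-x^*\rangle\le0$ and $\|M\|\le1$, (3.19) gives

$$\begin{aligned}f_q(x)-f_q(x^*)&=\langle y+e,x-x^*\rangle-\tfrac12(x-x^*)^\top M(x-x^*)\\&\le\|e\|\,\|x-x^*\|+\tfrac12\|x-x^*\|^2\le\frac{2\|e\|^2}{\kappa^2}.\end{aligned}$$

By (2.1), $f_q(x^{r+1})-f_q(x^*)\le\Theta\,(f_q(x^r)-f_q(x^{r+1}))$. Rearrange and iterate. ∎

## 4. The BSOR method.

Let $\mathcal K$ be a product of $m$ second-order cones of arbitrary sizes, so that $\delta=n/2$. Write $M=L+D+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. With a common relaxation parameter $\omega\in(0,2)$, the triangular BSOR method of [25, section 4.3] uses

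$$B=L+\omega^{-1}D. \tag{4.1}$$

We also consider

$$B=L_b+I, \tag{4.2}$$

where $L_b$ is the strictly block lower triangular part of $M$. In both cases, a step decouples into $m$ successive problems on single cones. For (4.2), these are explicit projections.

Triangular truncation can increase the spectral norm by a factor of order $\log n$. This loss does not occur in our model.

**Lemma 4.1.** *If $\theta\ge\varepsilon$, then with high probability $D\succeq\frac\varepsilon2I$, and $\|L\|$ and $\|L_b\|$ are bounded by an absolute constant.*

*Proof.* Since $\mathbb EM_{ii}=\theta_1\ge\theta$, the first claim follows from (F1) and a union bound. For unit vectors $u,w$, the number $u^\top Lw$ is the Frobenius inner product of $M$ with the strictly lower triangular part of $uw^\top$. It has mean zero and is $2$-Lipschitz in $Q$. Let $u$ and $w$ range over a $\frac14$-net of the sphere with at most $9^n$ points. Then (F1) gives $\mathbb P(\|L\|>2s)\le2\cdot81^ne^{-cns^2}$, and we take $s$ to be a large absolute constant. The same proof applies to $L_b$. ∎

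**Theorem 4.2.** *Consider the SOCLCP under* (1.3) *with $\theta\ge\varepsilon$. Fix $\omega\in(0,2)$. With high probability,* (4.1) *and* (4.2) *are regular splittings. For $\zeta\le\gamma/4$, every $x^0\in\mathcal K$, and every $\eta\in(0,\frac12]$, either splitting reaches*

$$f_q(x^r)-\min_{\mathcal K}f_q\le\eta\,\Big(f_q(x^0)-\min_{\mathcal K}f_q\Big)$$

*within $O(\log(1/\eta))$ iterations. The constant depends only on $\varepsilon$ and $\omega$. With* (4.2) *and exact steps, the total cost is $O(n^2\log(1/\eta))$ arithmetic operations and square roots.*

*Proof.* For (4.1), the symmetric part of $B-C$ is $(2/\omega-1)D$, and $\|C\|\le\|L\|+|1-1/\omega|$. For (4.2), it is $2I$ minus the block diagonal part of $M$, so $\gamma\ge1$, and $\|C\|\le\|L_b\|+2$. Apply Lemma 4.1 and Theorem 3.10. ∎

The bisection–Newton solver in [25] applies when the diagonal blocks of $B$ are positive definite. On the event of Lemma 4.1, this holds for (4.1) whenever $(2/\omega-1)\varepsilon/2>-\lambda_{\min}(M)$. This covers every $\omega\in(0,2)$ if $M\succeq0$, and every $\omega\le\varepsilon/2$ in general.

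## 5. The threshold for prescribed spectra.

The hypothesis $\theta\ge\varepsilon$ can be checked from the eigenvalues $\lambda_i$ of $M$. For $t<\lambda_{\min}(M)$, let

$$\Phi(t):=\Big(\frac1n\sum_{i=1}^n\frac1{\lambda_i-t}\Big)^{-1}$$

be the harmonic mean of the shifted eigenvalues.

**Proposition 5.1.** *Fix $T\ge1$. Uniformly in $\Lambda$, $k$, and $-T\le t<\lambda_{\min}(M)$,*

$$\theta_k\ge t+\Big(1-\frac kn\Big)\Phi(t)-o(1)\qquad(n\to\infty).$$

*Proof.* Fix $a>0$, and let $\mathcal T$ be the set of unit vectors $u$ with

$$u^\top\Lambda u\le t+(1-k/n)\Phi(t)-a.$$

It suffices to show that a uniformly random $k$-dimensional subspace misses $\mathcal T$ with high probability. We may assume that $\mathcal T$ is nonempty. The Cauchy–Schwarz inequality in the metric $\Lambda-tI$ gives

$$w:=\mathbb E\max_{u\in\mathcal T}\langle\xi,u\rangle\le\sqrt{n-k-an/\Phi(t)}\le\sqrt{n-k}-\frac{a\sqrt n}{2(1+T)}.$$

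Represent the subspace as the kernel of a standard Gaussian $(n-k)\times n$ matrix $G$. Gordon's theorem [10] gives $\min_{\mathcal T}\|Gu\|\ge\sqrt{n-k-1}-w-s$ with probability at least $1-e^{-s^2/2}$. Take $s=a\sqrt n/(4(1+T))$. ∎

We give two consequences for self-dual cones.

**Many zero or negative eigenvalues.** Suppose that $M\succeq0$ and at least $(\frac12+a)n$ eigenvalues are at least $\lambda>0$. With $t=-a\lambda/2$, Proposition 5.1 gives

$$\theta\ge a^2\lambda/2-o(1).$$

For fixed $a$ and $\lambda$, the rate is therefore uniform however small the remaining eigenvalues are. Our theorems still apply after subtracting $\frac14a^2\lambda I$ from $M$, which can make $(\frac12-a)n$ eigenvalues negative.

**Equally spaced eigenvalues.** Suppose that the eigenvalues are equally spaced in $[a,1]$. With $t=a-(1-a)/20$, we get

$$\theta\ge a+(1-a)\Big(\frac1{2\log21}-\frac1{20}\Big)-o(1)\ge a+0.114\,(1-a)-o(1).$$

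After normalization, the dense matrices in [25, section 5.2] have this spectrum with $a\approx10^{-6}$. For that spectrum, $\|M\|/\theta<9$ for large $n$, although the condition number is $10^6$. The bound remains positive at $a=-0.12$, where more than a tenth of the eigenvalues are negative.

This comparison with [25] is qualitative. Those experiments draw $q$ from a cube and use absolute stopping tolerances, and our constants are too conservative to predict iteration counts. In particular, our bounds do not explain the larger counts reported there for $m\ge200$.

## 6. Conclusion.

For orthogonally invariant symmetric matrices and Gaussian $q$, global convergence of matrix splitting is decided by one principal submatrix, whose order is the statistical dimension of the cone. If its expected smallest eigenvalue is positive by a fixed margin, then with high probability the problem has a unique solution, quadratic growth, and a dimension-free global error bound. If it is negative by a fixed margin, the quadratic program is unbounded below with high probability. No smoothness or polyhedrality of the cone is needed.

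Three questions remain open. We have not determined the best dependence of the rate on $\theta$. We do not treat other distributions of $q$, or sparse matrices. Finally, our error bound uses the objective $f_q$, so its extension to nonsymmetric $M$ requires a different argument.
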